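# Coordination-free Learning of the Agent-Optimal Stable Matching from Any State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in two-sided matching markets where agents can rely on no coordination at all. They begin with arbitrary memories, act at uneven speeds, and see only their own acceptances and rewards. We give a simple rule, the same for every agent, that reaches the agent-optimal stable matching under these conditions. It works in every one-to-one market, and in every many-to-one market whose firms satisfy substitutability and the law of aggregate demand. Its recovery time is polynomial in the size of the market. For a long-run error rate $\varepsilon$ and a utility gap $\Delta$, this time scales as $1/\varepsilon^2+1/(\varepsilon\Delta^2)$ up to logarithmic factors, and both terms are necessary for every rule. Without the law of aggregate demand, every rule needs time exponential in the number of agents in some markets, although coordinated agents still need only polynomial time.

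## 1 Introduction

A learner that competes with other learners faces two uncertainties: which options are good, and which it can get. Two-sided matching markets are a basic model of this problem. Agents repeatedly request firms, each firm accepts the requests it likes best, and an accepted agent sees a noisy sample of its utility. If utilities were known, the Deferred Acceptance (DA) algorithm [GS62] would find the stable matching that is best for every agent.

Maheshwari, Mazumdar and Sastry [MMS22] asked whether learning agents can reach a stable matching as DA does, from their own histories and without coordination. They obtained logarithmic regret in $\alpha$-reducible markets, a hierarchical class with a unique stable matching. Their constant can be exponential in the number of agents. They left open both general markets and the dependence on market size.

General markets contain a new obstacle. Every stable matching is a strict Nash equilibrium, and leaving an inferior one may require all agents to move. A brief experiment by one agent gives no sign that anything better exists. Existing algorithms with finite-time guarantees for the agent-optimal matching get around this by running DA in step.

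Acting in step draws on two resources: a known joint starting state and a common pace. We make coordination-freeness precise by withholding both. This also matters in markets that run for a long time, since any unannounced arrival, departure or change of taste leaves the agents in a state that nobody planned. Our question is:

> **Can agents with arbitrary memories and uneven speeds learn the outcome of DA in polynomial time, and what does their lack of coordination cost?**

**Contributions.** We call a rule $(\varepsilon,\tau)$-stabilizing if, from every joint state and under every admissible schedule, the market is away from the agent-optimal stable matching in at most $\tau+\varepsilon T$ of the first $T$ rounds in expectation.

1. We give such a rule with
$$\tau=\mathrm{poly}(\text{market size})\cdot\tilde O\Big(\frac1{\varepsilon^2}+\frac1{\varepsilon\Delta^2}\Big)$$
for all substitutable markets that obey the law of aggregate demand. These include all one-to-one markets. The rule has no identities, leader, shared phases or encoded messages.

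2. We prove that no rule improves either term by more than logarithmic factors, even with two agents. Coordinated agents pay only the second term, so the first is the cost of being coordination-free.

3. For substitutable markets without the law of aggregate demand, the optimal exponent of $1/\varepsilon$ with $N$ agents, $N$ even, lies between $N/2+1$ and $N+2$. This is an exponential separation between coordinated and coordination-free learning, valid for all algorithms.

4. The rule tracks the agent-optimal stable matching through $S$ unannounced changes of the market, with regret of order $(S+1)^{1/3}T^{2/3}$ up to logarithmic and market-dependent factors.

**Organization.** Section 2 discusses earlier work, and Section 3 gives the model. Section 4 describes the rule. Section 5 states the bounds and outlines their proofs, and Section 6 concludes. Complete proofs are in the Appendix.

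## 2 Related works

Stable regret was introduced in [LMJ20] and studied in decentralized markets in [LRMJ21, BSS21]. Logarithmic agent-optimal regret in general markets was obtained in [ZWF22] through deliberate collisions, and in [KL23] with publicly observed matchings. These algorithms start together and proceed in step. Under our requirement logarithmic regret is impossible (Corollary 3).

Our rule keeps the architecture of [MMS22], in which an index orders the firms and a separate subroutine prunes them. We replace both components. Etesami and Srikant [ES24] prove logarithmic regret for exponential weights in hierarchical markets. They also give an uncoordinated rule that converges to some stable matching in general markets. Random better responses reach some stable matching too [RV90], but may need exponential time [AGM+11].

Two papers are closest to ours. Shah, Ferguson and Marden [SFM24] give a completely uncoupled rule under which the agent-optimal stable matching is eventually played with any prescribed probability. Their market is one-to-one and synchronous, utilities are observed without noise, and no convergence rate is proved. They use the fact that one agent stepping aside can start an improving vacancy chain, an idea related to [BRR97]. Our restarts serve the same purpose.

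Chen, Gao and Zhang [CGZ26] treat one-to-one markets with $K$ firms and unannounced arrivals and departures. They miss the agent-optimal matching in $O(t_*+K^4\Delta^{-2}\log T)$ rounds, where $t_*$ is the time of the last change. Their agents signal through a designated firm and have local clocks that advance at the same rate. Their bound is better than ours if changes stop early, and it lets firms learn as well. It becomes linear if a change occurs at time $T/2$, whereas ours does not depend on when changes occur. Their lower bound on maintenance cost corresponds to $\tau=\Omega(1/\varepsilon)$.

Recovery from arbitrary states is Dijkstra's self-stabilization [Dij74]. For stable marriage it has been achieved when participants can read each other's states [LMB+17]. Pairing long absences with sparse probes resembles low-power listening in radio networks [PHC04]. Our lower bound builds on the counting argument for rendezvous in [BKO08]. Our use of the law of aggregate demand is a relative of its use in the rural hospitals theorem [HM05].

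## 3 Setting

A market has a set $\mathcal A$ of $N$ agents and a set $\mathcal F$ of $K$ firms. Agent $a$ has unknown utilities $u_a(f)\in(0,1]$, any two of which differ by at least $\Delta\in(0,1]$. Firm $f$ has a choice function $\mathrm{Ch}_f$. When the agents in $X$ request it, it accepts $\mathrm{Ch}_f(X)\subseteq X$. Rejected agents earn zero.

In each round every agent either *ticks* or is *idle*.

- At a tick, the agent chooses a firm and learns whether it is accepted. If it is, it observes its utility plus independent, zero-mean, 1-sub-Gaussian noise, whose law is fixed for each agent–firm pair.
- When the agent is idle, its previous request stands. It observes nothing, not even that a round has passed.

A *scheduler* decides who ticks. It may randomize and may use the whole past, but not the coins or noise of the current or later rounds. No agent is idle in two consecutive rounds. The synchronous model of [MMS22] is the case in which everyone always ticks.

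### 3.1 Preliminaries on matching markets

We call a market *substitutable* if every choice function satisfies the following for all $X\subseteq Y$:

- **Substitutability:** $\mathrm{Ch}(Y)\cap X\subseteq \mathrm{Ch}(X)$.
- **Consistency:** if $\mathrm{Ch}(Y)\subseteq X$, then $\mathrm{Ch}(X)=\mathrm{Ch}(Y)$.

For arbitrary $X,Y$, the first property gives $\mathrm{Ch}(X\cup Y)\subseteq\mathrm{Ch}(X)\cup Y$. The second then gives
$$\mathrm{Ch}(X\cup Y)=\mathrm{Ch}(\mathrm{Ch}(X)\cup Y).\tag{1}$$

The market obeys the *law of aggregate demand* (LAD) if $|\mathrm{Ch}_f(X)|\le|\mathrm{Ch}_f(Y)|$ for all $f$ and all $X\subseteq Y$. A firm that accepts its best applicant, or its best applicants up to a quota, has all three properties.

A matching $\mu:\mathcal A\to\mathcal F$ is *stable* if two conditions hold. First, $\mathrm{Ch}_f(\mu^{-1}(f))=\mu^{-1}(f)$ for every $f$. Second, no pair has both $u_a(f)>u_a(\mu(a))$ and $a\in\mathrm{Ch}_f(\mu^{-1}(f)\cup\{a\})$.

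We use one classical result [Rot84, HM05, AS13]. In a substitutable market, agent-proposing DA ends in a stable matching $\mu^*$ that every agent weakly prefers to every other stable matching. We assume that DA matches every agent. This is automatic in the one-to-one model of [MMS22], where $N\le K$. In general it can be arranged by adding a least-preferred firm that accepts everyone.

### 3.2 Coordination-free rules

A *rule* is a randomized procedure that chooses a request from the agent's memory and updates that memory from its feedback. A *joint state* lists all memories and standing requests.

A round is *mismatched* if its accepted pairs do not form $\mu^*$. Let $D(T)$ count the mismatched rounds among the first $T$. The stable regret of agent $a$ is $Tu_a(\mu^*(a))$ minus the utility it earns, and it is at most $D(T)$.

**Definition.** Let $\tau\ge1$. A profile of rules is *$(\varepsilon,\tau)$-stabilizing* on a class of markets if, for every market in the class, every initial joint state and every scheduler,
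$$\mathbb E[D(T)]\le\tau+\varepsilon T\qquad\text{for all }T.$$

**Remark (the coordinated benchmark).** Suppose instead that the agents act in every round and have a shared round counter and distinct labels. They can sample each pair $(a,f)$ for $O(\Delta^{-2}\log(NK/\varepsilon))$ rounds while all other agents request a different firm. They can then run DA, keep its outcome, and repeat periodically. This gives $\tau=\tilde O(NK/(\varepsilon\Delta^2))$ in every substitutable market, with or without LAD.

## 4 Description of the Algorithm

The rule is given $\varepsilon\le1/2$, the gap bound $\Delta$, and an integer $Q\ge NK$. In the one-to-one model one can take $Q=K^2$. For a positive integer $\lambda$, fixed in Appendix B, set
$$m=\Big\lceil\frac{8\lambda}{\Delta^2}\Big\rceil,\quad r=\Big\lceil\frac{10^5Q^4\lambda}{\varepsilon}\Big\rceil+16Qm,\quad C=8\lambda r,\quad B=20QC,\quad P=\Big\lceil\frac{10^5Q^3\lambda r}{\varepsilon}\Big\rceil .$$
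Note that $P\ge B$. Each agent labels every firm *open* or *closed*, and at least one firm is always open.

### 4.1 Stochastic bandit subroutine

The agent keeps the first $m$ rewards it has received from each firm since its last restart. The *index* of a firm is $+\infty$ until there are $m$ such rewards, and is their mean afterwards. The agent's *target* is its open firm of largest index, with ties broken in a fixed order.

### 4.2 Pruning subroutine

A *streak* is a sequence of $m$ consecutive ticks at which the agent requests its target and is accepted.

> **Algorithm 1: Patient Deferred Acceptance.** At each tick, with current target $f$:
>
> 1. Draw a *mark*. Each firm is drawn with probability $1/r$, and otherwise there is no mark.
> 2. If the mark is a closed firm, request that firm. This is a *probe*. Otherwise request $f$.
> 3. If accepted, record the reward. If the request was a probe, open that firm.
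> 4. If the last $B$ ticks all came after the last restart, all had target $f$, and contain no streak, close $f$, unless it is the only open firm.
> 5. If at least $P$ ticks have passed since the last restart, then with probability $1/P$ *restart*: erase the memory and open every firm.

Steps 4 and 5 are implemented with bounded counters, whose initial values are arbitrary. We call the $B$ ticks that lead to a closing its *run*. An agent thus notices a vacancy much faster than it gives up on a firm.

## 5 Bounds on the recovery time and regret

**Theorem 1.** *Suppose every agent uses Algorithm 1.*

*(a) For a suitable $\lambda=O(\log\frac{Q}{\varepsilon\Delta})$, the profile is $(\varepsilon,\tau)$-stabilizing on all substitutable markets that obey LAD, with*
$$\tau=O\Big(\lambda^3\Big(\frac{Q^7}{\varepsilon^2}+\frac{Q^4}{\varepsilon\Delta^2}\Big)\Big).\tag{2}$$

*(b) For a suitable $\lambda=O(N\log\frac{Q}{\varepsilon\Delta})$, it is $(\varepsilon,\tau)$-stabilizing on all substitutable markets with at most $N$ agents. Here $\tau$ is at most the right side of (2) times $(2\cdot10^5Q^2/\varepsilon)^N$.*

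If $\Delta$ is unknown, the agents can use $\sqrt\varepsilon$ in its place. Part (a) then gives $\tau=\tilde O(Q^7/\varepsilon^2)$ whenever $\varepsilon\le\Delta^2$.

The next theorem applies to all rules. They may differ between agents, use unlimited memory, and signal through their requests.

**Theorem 2.** *Let $k\ge1$, $\Delta\le1/4$ and $0<\varepsilon\le1/50$. There are two substitutable markets with $2k$ agents, two firms and gap $\Delta$ such that every profile that is $(\varepsilon,\tau)$-stabilizing on both has*
$$\tau\ge\frac{1}{220\,k\,(24\varepsilon)^{k+1}}.\tag{3}$$
*This holds for any common noise law, including no noise. For $k=1$ the markets are one-to-one, and with standard Gaussian noise also*
$$\tau\ge\frac1{144\,\varepsilon\Delta^2}.\tag{4}$$

Taking $k=1$ shows that (2) is optimal in $\varepsilon$ and $\Delta$, up to logarithms. Taking $\varepsilon=1/50$ gives $\tau\ge 2^{N/2}/(55N)$ without LAD, while the coordinated benchmark remains polynomial.

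**Corollary 3.** *(a) Suppose the market changes at $S$ fixed, unannounced times. A change may add or remove agents, alter utilities or choice functions, and overwrite memories. Suppose each resulting market satisfies the hypotheses of Theorem 1(a), and measure mismatches against the current $\mu^*$. With $\varepsilon$ tuned to $(S+1)/T$, Algorithm 1 satisfies*
$$\mathbb E[D(T)]=\tilde O\Big(Q^{7/3}(S+1)^{1/3}T^{2/3}+\frac{Q^2\sqrt{(S+1)T}}{\Delta}\Big).$$

*(b) For $S=0$ this is optimal in $T$ and $\Delta$, up to logarithms. On the two one-to-one Gaussian markets of Theorem 2, every profile has*
$$\sup\mathbb E[D(T)]=\Omega\big(\min\{T,\;T^{2/3}+\sqrt T/\Delta\}\big),$$
*where the supremum is over the market, the initial state and the scheduler.*

In the markets of part (b), the agents' total stable regret is at least $\Delta D(T)$. So $2/3$ is also the optimal exponent for stable regret from an arbitrary state.

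**Sketch of the proof.** Call an agent *mistaken* if $\mu^*(a)$ is closed for it. In a quiet period, probing ensures that every mistaken agent really is kept out of $\mu^*(a)$. By stability, only mistaken agents can keep it out. By LAD, they keep out at most as many agents as their own number. They are therefore fully occupied in keeping one another out, and can exclude nobody else.

Patience ensures that every closing is based on a quiet period, so no new agent becomes mistaken. Each mistaken agent is then cured for good by its own next restart. No two restarts need to coincide.

To state this precisely, we draw a mark for every agent in every round and use it only if the agent ticks. We need the following terms.

- Round $t$ is *clean* if there is no mark in rounds $t-1$ and $t$. It is *crowded* if there are at least two.
- An *update* is a round in which some agent restarts, opens or closes a firm, or sees an index become finite.
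- A *shock* is a crowded round, or a round in which some agent restarts or sees an index become finite.
- A *calm interval* consists of $C$ consecutive rounds with no update.

In a calm interval, let $Z_f$ be the set of agents with target $f$. Agent $a\in Z_f$ is *held* if $a\in\mathrm{Ch}_f(Z_f)$. Any agent $a$ is *blocked at $f$* if $a\notin\mathrm{Ch}_f(Z_f\cup\{a\})$.

**Lemma 4.** *Fix a substitutable market and a horizon $H$. There is an event $G$ of probability at least $1-5HQe^{-\lambda}$ on which the following hold. Here $t_0$ is any round by which every agent has restarted, and all intervals lie in $(t_0,H]$.*

**(L1)** *Every $B/2$ consecutive rounds contain at most $5Q$ updates, and they contain a calm interval.*

**(L2)** *In a calm interval, every held agent has a streak, and every firm it prefers to its target is closed for it. Every agent is blocked at each of its closed firms.*

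**(L3)** *In a calm interval, suppose that LAD holds or that no agent is mistaken. Then every agent $a$ that is blocked at $\mu^*(a)$ is mistaken.*

**(L4)** *An interval without shocks contains at most $6Q$ updates.*

**(L5)** *Suppose no agent is mistaken during an interval of $4P$ rounds, of which $n_1$ are not clean and $n_2$ are crowded. Then at most $n_1+21QB(10Q+n_2)$ of its rounds are mismatched.*

Statement (L3) is the counting step above. Statements (L4) and (L5) show that a disturbance costs only $O(QB)$ rounds.

For Theorem 2, we build markets in which nothing useful can be learned unless $k+1$ agents leave their firms at once. Uneven speeds force such rounds to be either rare or expensive.

## 6 Conclusions

Uncoordinated agents can learn and maintain the outcome of DA in polynomial time, with no hierarchy in their preferences. Under LAD, it is enough that they are patient, probe occasionally, and sometimes forget. Without LAD, the lack of coordination can cost an exponential factor.

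Several questions remain. Our powers of $Q$ and our constants are large and have not been optimized. We have located the exponent without LAD only within a factor of two, and we do not claim that every violation of LAD makes a market hard. Finally, bound (3) uses a scheduler that reacts to past play, and milder forms of asynchrony may allow faster recovery.

## References

[AGM+11] H. Ackermann, P. Goldberg, V. Mirrokni, H. Röglin, B. Vöcking. Uncoordinated two-sided matching markets. *SIAM J. Comput.*, 2011.

[AS13] O. Aygün, T. Sönmez. Matching with contracts: comment. *Amer. Econ. Rev.*, 2013.

[BKO08] M. Bradonjić, E. Kohler, R. Ostrovsky. Near-optimal radio use for wireless network synchronization. arXiv:0810.1756.

[BRR97] Y. Blum, A. Roth, U. Rothblum. Vacancy chains and equilibration in senior-level labor markets. *J. Econ. Theory*, 1997.

[BSS21] S. Basu, K. A. Sankararaman, A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*, 2021.

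[CGZ26] J. Chen, M. Gao, Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912.

[Dij74] E. Dijkstra. Self-stabilizing systems in spite of distributed control. *Commun. ACM*, 1974.

[ES24] S. R. Etesami, R. Srikant. Decentralized and uncoordinated learning of stable matchings: a game-theoretic approach. arXiv:2407.21294.

[GS62] D. Gale, L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.

[HM05] J. Hatfield, P. Milgrom. Matching with contracts. *Amer. Econ. Rev.*, 2005.

[KL23] F. Kong, S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

[LMB+17] M. Laveau et al. Self-stabilizing distributed stable marriage. *SSS*, 2017.

[LMJ20] L. Liu, H. Mania, M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

[LRMJ21] L. Liu, F. Ruan, H. Mania, M. Jordan. Bandit learning in decentralized matching markets. *JMLR*, 2021.

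[MMS22] C. Maheshwari, E. Mazumdar, S. Sastry. Decentralized, communication- and coordination-free learning in structured matching markets. arXiv:2206.02344.

[PHC04] J. Polastre, J. Hill, D. Culler. Versatile low power media access for wireless sensor networks. *SenSys*, 2004.

[Rot84] A. Roth. Stability and polarization of interests in job matching. *Econometrica*, 1984.

[RV90] A. Roth, J. Vande Vate. Random paths to stability in two-sided matching. *Econometrica*, 1990.

[SFM24] V. Shah, B. Ferguson, J. Marden. Learning optimal stable matches in decentralized markets with unknown preferences. arXiv:2409.04669.

[ZWF22] Y. Zhang, S. Wang, Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.

# Appendix

Section A proves Lemma 4. Sections B, C and D prove Theorem 1, Theorem 2 and Corollary 3. Section E lists the notation.

We repeatedly use one observation. Conditional on the history up to any round, the future is again an instance of the model, with some initial joint state and some scheduler.

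## A Proof of the main lemma

### A.1 The good event

Let $G$ be the intersection of the following events, where intervals range over subsets of $[2,H]$.

- **(G1)** Every finite index that an agent computes after its first restart, and by round $H$, has error less than $\Delta/2$.
- **(G2)** Every interval of at most $2m$ rounds has fewer than $m$ rounds that are not clean.
- **(G3)** Every interval of $C$ rounds contains $2m+1$ consecutive rounds with no mark.
- **(G4)** For every pair $(a,f)$, every interval of $C$ rounds contains rounds $t-1,t$ such that $a$ ticks at $t$ with mark $f$ and no other agent has a mark in either round.

For (G1), draw in advance the first $m$ rewards of each pair after each of the agent's at most $H$ restarts. Each mean fails with probability at most $2e^{-m\Delta^2/8}\le2e^{-\lambda}$.

The number of marks in $2m+1$ rounds is a sum of independent indicators with mean at most $3mQ/r<1/e$. It is therefore at least $j$ with probability at most $e^{-j}$. Each mark spoils two rounds, so (G2) fails from a given starting round with probability at most $e^{-m/2}\le e^{-\lambda}$. An interval of $C$ rounds contains $\lambda$ disjoint pieces of length $2m+1$, so (G3) fails there with probability at most $e^{-\lambda}$.

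For (G4), take $2\lambda r$ disjoint triples $(s,s+1,s+2)$ in the interval. Agent $a$ ticks in one of the rounds $s+1,s+2$. Which of them is its first tick is decided before the marks of either round are drawn. Condition on the history before round $s$. With probability at least $(1-3Q/r)/r\ge1/(2r)$, that tick has mark $f$ and no other agent has a mark in the triple. Hence all triples fail with probability at most $e^{-\lambda}$.

A union bound gives $\Pr(G^c)\le(2HQ+2H+HQ)e^{-\lambda}\le5HQe^{-\lambda}$. The rest of this section is deterministic and assumes $G$.

### A.2 Proof of (L1)

An agent's restarts are at least $P\ge B$ ticks apart. Its closings are at least $B$ ticks apart, because a closing is followed by a new target or a restart. So in $B/2$ rounds the agent has at most one restart, one closing, $2K$ indices becoming finite, and $K$ accepted probes.

This gives at most $N(3K+2)\le5Q$ updates. The other rounds number at least $10QC-5Q$ and form at most $6Q$ intervals. One of these has length at least $C$. ∎

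### A.3 Proof of (L2)

An agent's request in round $t$ was chosen in round $t-1$ or $t$. So in every clean round of an update-free interval, other than its first round, all agents request their targets.

By (G3), a calm interval has $2m$ consecutive such rounds. A held agent ticks at least $m$ times in them and is accepted each time, so it has a streak.

The index of its target is finite, since otherwise it would become finite during the streak, which would be an update. By (G1), every firm the agent prefers has a strictly larger index. Such a firm must be closed.

Now let $f$ be closed for $a$. At the tick given by (G4), $a$ probes $f$ while everyone else requests their target. An acceptance would be an update, so $a$ is blocked at $f$. ∎

We will use the following consequence.

$(\ast)$ *If an agent closes $f$, then in every calm interval within the span of its run, it has target $f$ and is blocked at $f$.*

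Otherwise the agent would be held, and its run would contain a streak.

### A.4 Proof of (L3)

Let $E$ be the set of mistaken agents, and let $E'$ be the set of agents $a$ blocked at $\mu^*(a)$. By (L2), $E\subseteq E'$. Fix a firm $f$ and put
$$O=(\mu^*)^{-1}(f),\qquad Y=O\cup\mathrm{Ch}_f(Z_f).$$

Suppose $x\in\mathrm{Ch}_f(Y)\setminus O$. Then $x$ is held at $f$, and $x\in\mathrm{Ch}_f(O\cup\{x\})$ by substitutability. Since $\mu^*$ is stable, $x$ prefers $\mu^*(x)$ to $f$. By (L2), $x$ is mistaken. Thus
$$\mathrm{Ch}_f(Y)\setminus O\subseteq E\cap Z_f.\tag{5}$$

Suppose $a\in E'\cap O$. By (1), $a\notin\mathrm{Ch}_f(\mathrm{Ch}_f(Z_f)\cup\{a\})$, so $a\notin\mathrm{Ch}_f(Y)$ by substitutability. Thus
$$E'\cap O\subseteq O\setminus\mathrm{Ch}_f(Y).\tag{6}$$

Under LAD we have $|\mathrm{Ch}_f(Y)|\ge|\mathrm{Ch}_f(O)|=|O|$. Therefore
$$|E'\cap O|\le|O\setminus\mathrm{Ch}_f(Y)|\le|\mathrm{Ch}_f(Y)\setminus O|\le|E\cap Z_f|.$$
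As $f$ varies, the sets $O$ partition $\mathcal A$, and so do the sets $Z_f$. Summing gives $|E'|\le|E|$, and hence $E'=E$.

If instead $E=\varnothing$, then (5) and consistency give $\mathrm{Ch}_f(Y)=\mathrm{Ch}_f(O)=O$ for every $f$. By (6), $E'=\varnothing$. ∎

### A.5 Proof of (L4)

Let $J$ be an interval without shocks. If it has fewer than $B/2$ rounds, the count in A.2 suffices. Otherwise its first $B/2$ rounds contain at most $5Q$ updates and a calm interval $I$.

We show that no probe is accepted in $J$ after $I$. All later updates are then closings, and there are at most $NK\le Q$ of them.

Suppose the first accepted probe after $I$ occurs in round $t\in J$, by agent $a$ at firm $f$. The only updates in $[\min I,t-1]$ are closings. Let $\mathcal I$ be the family of calm intervals in this range, and let $U$ be the union of their sets $Z_f$.

*Claim 1: $a\notin\mathrm{Ch}_f(U\cup\{a\})$.* By substitutability, it suffices to find a member of $\mathcal I$ in which $a$ is blocked at $f$. If $f$ is closed for $a$ during $I$, use (L2). Otherwise $a$ closed $f$ after $I$ and before $t$. If its run starts before $I$, the run spans $I$. If not, it spans a member of $\mathcal I$ by (L1). In both cases $(\ast)$ applies.

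*Claim 2: every $x\in\mathrm{Ch}_f(U)$ requests $f$ in round $t$.* By substitutability, $x$ is held in every member of $\mathcal I$ in which its target is $f$. There is at least one such interval, and $x$ has a streak in it.

Suppose $x$ closes $f$ after that interval and before $t$. Its run cannot contain the streak, so the run starts after the streak starts. By (L1) the run spans a member of $\mathcal I$. By $(\ast)$, $x$ has target $f$ there and is not held, a contradiction.

So $x$ keeps the target $f$ up to round $t$, and in particular $x\ne a$. Agent $a$ has a mark in round $t$, and $t$ is not crowded. Hence $x$ has no mark in rounds $t-1$ and $t$, and it requests $f$.

By Claim 1 and (1), $a$ is rejected from $\mathrm{Ch}_f(U)\cup\{a\}$. By Claim 2, all these agents request $f$ in round $t$. Substitutability now shows that $a$ is rejected in round $t$, a contradiction. ∎

### A.6 Proof of (L5)

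Consider an update-free subinterval $J$ with more than $2B$ rounds. It contains a calm interval, and the targets are constant throughout $J$. We show that they form $\mu^*$.

Suppose $a$ is not held at its target $f$. Nobody is mistaken, so (L3) gives $f\ne\mu^*(a)$. Hence $f$ is not the only open firm of $a$. After the first round of $J$, the agent has at least $B$ ticks and is rejected in every clean round. By (G2), any $m$ consecutive ticks include a clean round, so it has no streak. It therefore closes $f$ within $J$, a contradiction.

So every agent is held. By (L2), each is blocked at every firm it prefers to its target, and the targets form a stable matching. Since $\mu^*(a)$ is open, (L2) also shows that $a$ weakly prefers its target to $\mu^*(a)$. By the optimality of $\mu^*$, the two matchings are equal. Thus no clean round of $J$ after the first is mismatched.

It follows that every maximal update-free subinterval, long or short, has at most $2B$ clean mismatched rounds. If there are $v$ updates, the number of mismatched rounds is at most
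$$n_1+v+2B(v+1)\le n_1+3B(v+1).$$

In $4P$ rounds each agent restarts at most four times and sees at most $5K$ indices become finite. So the number $s$ of shocks is at most $9Q+n_2$. By (L4),
$$v+1\le(s+1)(6Q+1)\le7Q(10Q+n_2).$$
Substituting this proves (L5). ∎

## B Proof of Theorem 1

Put $\rho=(\varepsilon/(2\cdot10^5Q^2))^N$. Let $H=16\lambda P$ in case (a), and $H=8P\lceil\lambda/\rho\rceil$ in case (b). Choose $\lambda$ to be the least positive integer with
$$10HQe^{-\lambda}\le\varepsilon.$$
Since $H$ grows at most cubically in $\lambda$, this $\lambda$ has the stated order. So does $\tau=H/2$, which is a multiple of $4P$.

We first show that, except with probability $7HQe^{-\lambda}$, the event $G$ holds, all agents restart by round $\tau$, and nobody is mistaken in $(\tau,2\tau]$.

**Case (a).** In $4\lambda P$ rounds an agent has at least $2\lambda P$ ticks. It fails to restart in them with probability at most $(1-1/P)^{\lambda P}\le e^{-\lambda}$. Let $t_0=4\lambda P$. Except with probability $2Ne^{-\lambda}$, every agent restarts in $[1,t_0]$ and again in $(t_0,\tau]$.

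Assume this and $G$. Suppose $a$ closes $\mu^*(a)$ after the latter restart and by round $H$. Its run lies after $t_0$ and spans a calm interval by (L1). By $(\ast)$, in that interval $a$ is blocked at $\mu^*(a)$ while this firm is open for it. This contradicts (L3). So nobody is mistaken in $(\tau,2\tau]$.

**Case (b).** Consider a block of $4P$ rounds, and condition on the history before it. With probability at least $(1-1/P)^{2PN}\ge16^{-N}$, nobody restarts in its first $2P$ rounds. Every agent is then eligible to restart.

Each agent has at least $B/4$ ticks in the next $B/2$ rounds. Independently across agents, one of its next $B/4$ restart coins succeeds with probability at least $B/(8P)$. Since $B/P\ge\varepsilon/(1250Q^2)$, the block contains a window of $B/2$ rounds in which everyone restarts with probability at least $(B/(128P))^N\ge\rho$.

There are $\lceil\lambda/\rho\rceil$ blocks in $[1,\tau]$, so such a window occurs except with probability $e^{-\lambda}$. Let $t_0$ be its last round. No firm is closed at the end of round $t_0$.

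Assume $G$, and consider the first round in $(t_0,H]$ in which some $a$ closes $\mu^*(a)$. At least $B/2$ ticks of its run come after $t_0$. So the run spans a calm interval after $t_0$, and nobody is mistaken during that interval. Again $(\ast)$ contradicts (L3).

**Counting mismatches.** A round fails to be clean with probability at most $2Q/r$. It is crowded with probability at most $2Q^2/r^2$. Apply (L5) to the blocks of $4P$ rounds in $(\tau,2\tau]$, and use $B=160Q\lambda r$. The expected fraction of mismatched rounds in this window is at most
$$7HQe^{-\lambda}+\frac{2Q}{r}+\frac{8400\,Q^3\lambda r}{P}+\frac{6720\,Q^4\lambda}{r}\le0.7\varepsilon+0.2\varepsilon\le\varepsilon.$$

This holds for every initial state and scheduler. Conditioning on the history up to round $(i-1)\tau$ gives the same bound for each window $(i\tau,(i+1)\tau]$ with $i\ge1$. Hence
$$\mathbb E[D(T)]\le\tau+(\lceil T/\tau\rceil-1)\varepsilon\tau\le\tau+\varepsilon T.\qquad∎$$

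## C Proof of Theorem 2

### C.1 The two markets

Split the agents into teams $\mathcal A_1,\mathcal A_2$ of size $k$. Firm $f_i$ chooses
$$\mathrm{Ch}_{f_i}(X)=\begin{cases}X\cap\mathcal A_i&\text{if }X\cap\mathcal A_i\ne\varnothing,\\ X&\text{otherwise.}\end{cases}$$
These choice functions are substitutable and consistent. For $k=1$ they define a one-to-one market. For $k\ge2$ they violate LAD.

A member of $\mathcal A_i$ is *home* when it requests $f_i$, and *away* otherwise. The home utility is $1/2$. The away utility is $1/2-\Delta$ in market $\mathcal M$, and $1/2+\Delta$ in market $\mathcal M'$. Thus $\mu^*$ has everyone home in $\mathcal M$ and everyone away in $\mathcal M'$.

A *meeting* is a round in which some agent is away and the whole opposite team is away too. Outside meetings, an agent is accepted exactly when it is home. So from the same state and under the same scheduler, the time $W$ of the first meeting has the same law in both markets.

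Let $h=\lceil4\tau\rceil\le5\tau$. In $\mathcal M'$, every round that is not a meeting is mismatched, and $\mathbb E[D(h)]\le\tau+\varepsilon h\le h/2$. Hence $\Pr(W>h)\le1/2$ from every state and under every scheduler. It follows that, after any history, the expected wait for the next meeting is at most $2h$. In particular,
$$\mathbb E[W^2]\le2\sum_{s\ge0}\mathbb E[(W-s)^+]\le4h\sum_{s\ge0}\Pr(W>s)=4h\,\mathbb E[W].\tag{7}$$

### C.2 Proof of (3)

We work in $\mathcal M$, where a round is mismatched exactly when someone is away.

**The scheduler.** At the start and after each meeting, renumber the coming rounds $1,2,\dots$. Everyone ticks in round 1. For each $d\in\{1,2,4,\dots\}$ and each agent $a$, draw an independent uniform $\xi_{a,d}\in\{0,\dots,\lfloor d/2\rfloor\}$. Within $(d,2d]$, agent $a$ is idle exactly in rounds $d+2,d+4,\dots,d+2\xi_{a,d}$. No agent is idle twice in a row.

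**The cost of one meeting.** Condition on the history at a renumbering. Let $W$ be the time of the next meeting, and let $V\ge1$ be the number of mismatched rounds in $[1,W]$. Put $\delta=3\varepsilon$.

Draw each agent's future coins and noise in advance, indexed by its own ticks. Let $g_a(n)$ be the request it would make at its $n$-th tick if it were always accepted at home and rejected away. This sequence is independent of the scheduler's draws. Let $n_a(u)$ be its number of scheduled ticks in rounds $1,\dots,u$. For $u\le W$, its actual request in round $u$ is $g_a(n_a(u))$.

Fix $d$ and put $z=\lfloor4\delta d\rfloor$. Suppose $2d<W\le4d$ and $V<\delta W$, so that $V\le z$. Then there is an agent $x$ with two properties:

- $W$ is among the first $z$ rounds $u$ for which $g_x(n_x(u))$ is away.
- For every $a$ in the opposite team, $n_a(W)$ is among the first $z$ values $n$ for which $g_a(n)$ is away.

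Fix $x$, and condition on all randomness except the $k$ variables $\xi_{a,d}$ of the opposite team. This determines whether $W>d$. It also determines the at most $z$ candidate rounds in the first property.

For a candidate $u>2d$, each $n_a(u)$ equals a constant minus $\xi_{a,d}$. So the second property holds at $u$ with probability at most $(2z/d)^k\le(8\delta)^k$. A union bound over the $2k$ agents $x$ and their candidates gives
$$\Pr(2d<W\le4d,\ V<\delta W)\le kd\,(8\delta)^{k+1}\Pr(W>d).$$

If $W\le2$, then $V\ge1\ge\delta W$. Also, the sum of $d^2$ over powers of two $d<W$ is at most $\frac43W^2$. With (7), we obtain
$$\mathbb E\big[W\mathbf 1\{V<\delta W\}\big]\le4k(8\delta)^{k+1}\sum_d d^2\Pr(W>d)\le22\,kh\,(8\delta)^{k+1}\,\mathbb E[W].$$

Suppose that $22kh(8\delta)^{k+1}\le1/2$. Then
$$\mathbb E[V]\ge\delta\,\mathbb E\big[W\mathbf 1\{V\ge\delta W\}\big]\ge\tfrac32\varepsilon\,\mathbb E[W].\tag{8}$$

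**Summing over meetings.** Sum (8) over the periods between meetings that begin by round $T$. There are at most $T$ such periods, and whether a period is included is known when it begins. Together they cover $[1,T]$, and the last one extends past $T$ by at most $2h$ rounds in expectation. Therefore
$$\tfrac32\varepsilon T\le\mathbb E[D(T)]+2h\le\tau+\varepsilon T+2h.$$
This is false for large $T$. So $22kh(24\varepsilon)^{k+1}>1/2$, and $h\le5\tau$ gives (3). ∎

### C.3 Proof of (4)

Let $k=1$, let both agents always tick, and now put $h=\lceil8\tau\rceil\le9\tau$. In $\mathcal M$ we have $\mathbb E[D(nh)]\le\tau+\varepsilon nh$ for every $n$. So some window of $h$ rounds has at most $2\varepsilon h$ expected mismatches.

Use the random joint state at the start of that window as the initial state, and run $h$ rounds in each market. The expected fraction of rounds with both agents home is at least $1-2\varepsilon$ in $\mathcal M$. It is at most $1/8+\varepsilon$ in $\mathcal M'$. The two laws therefore have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

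The markets differ only in the away rewards, and each observed away reward contributes $2\Delta^2$ to the divergence. In $\mathcal M$ at most $4\varepsilon h$ such rewards are observed in expectation. The chain rule gives $8\varepsilon\Delta^2h\ge1/2$, and (4) follows. ∎

## D Proof of Corollary 3

(a) Apply Theorem 1(a) to each of the $S+1$ periods between changes, conditioning on the state at its start. This gives $\mathbb E[D(T)]\le(S+1)\tau+\varepsilon T$. Take
$$\varepsilon=\Big(\frac{Q^7(S+1)}{T}\Big)^{1/3}+\frac{Q^2}{\Delta}\Big(\frac{S+1}{T}\Big)^{1/2}$$
and substitute (2). If this value exceeds $1/2$, the claim follows from $D(T)\le T$.

(b) Let $R$ be the supremum in the statement. We have $R\ge1$, because the first round can be forced to be mismatched. Splitting any horizon $T'$ into blocks of length $T$ gives $\mathbb E[D(T')]\le R+(R/T)T'$. So the profile is $(R/T,R)$-stabilizing.

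Either $R>T/50$, or Theorem 2 applies with $k=1$. In the second case, (3) gives $R^3=\Omega(T^2)$ and (4) gives $R^2=\Omega(T/\Delta^2)$. ∎

## E Table of notations

| Notation | Description |
|---|---|
| $N$, $K$, $Q$ | Number of agents, number of firms, known upper bound on $NK$ |
| $\mathrm{Ch}_f$ | Choice function of firm $f$ |
| $\mu^*$ | Agent-optimal stable matching |
| $\Delta$ | Lower bound on utility gaps |
| $D(T)$ | Number of mismatched rounds up to $T$ |
| $\varepsilon$, $\tau$ | Long-run error rate and recovery time |
| $m$ | Samples per index, and length of a streak |
| $1/r$ | Probability of marking a given firm |
| $C$ | Length of a calm interval |
| $B$ | Ticks without a streak before a closing |
| $P$ | Minimum number of ticks between restarts |
| $Z_f$ | Agents with target $f$ in a calm interval |
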